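\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clustering Without Separation:\\ A $(2.76+\epsilon)$-Approximation for Euclidean $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi and Sheffet~\cite{AS12} showed that Euclidean $k$-means can be solved almost optimally, for any number of clusters, when the cluster centers are well separated. For arbitrary data the best approximation ratio at the time was $9+\epsilon$. A long sequence of works has since lowered it to $3+\ln 2+\epsilon\approx 3.694$~\cite{ACC26}.

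In this paper we give a polynomial-time $(2.76+\epsilon)$-approximation, for arbitrary data, arbitrary $k$ and arbitrary dimension. The algorithm adds centers greedily and scores each candidate with a linear program. Its analysis rests on a new way to round fractional solutions. When a fractional center is closed, its replacement is drawn from a distribution that is both close to it and \emph{balanced} around it. This keeps the cross term in the squared distance small and avoids the loss in the triangle inequality.

The same argument shows that any fractional set of centers can be rounded to a random set of the same expected size, so that every point of the space pays, in expectation, at most $2.76$ times its fractional cost. The previous bound was $11/3$~\cite{BGH26}.
\end{abstract}

\section{Introduction}

Much of the theory of clustering concerns data whose clusters are far apart. Ostrovsky et al.~\cite{ORSS06} and Kumar and Kannan~\cite{KK10} gave deterministic separation conditions under which simple algorithms find a good clustering. Awasthi and Sheffet~\cite{AS12} weakened these conditions, with the stated aim of handling a large number of clusters. They proved that if the target centers are separated by $c$ times a certain spectral quantity, then the $k$-means cost of the target can be matched up to a factor of $1+O(1/c)$.

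These results need $c$ to be a large constant, and they leave open the question that motivates separation conditions in the first place: how well can one cluster when $k$ is large and nothing is assumed? The question also matters inside the separation framework, since the algorithm of~\cite{AS12} begins by calling a worst-case approximation algorithm. It is the subject of this paper.

Formally, the input consists of an integer $k$ and points $A_1,\ldots,A_n\in\R^d$ with rational coordinates. Neither $k$ nor $d$ is a constant.

\begin{definition*}
The \emph{$k$-means cost} of a finite set $O\subset\R^d$ is $\cost(O)=\sum_i\min_{o\in O}\|A_i-o\|^2$. We write $\OPT_k$ for the least cost of a set of at most $k$ centers.
\end{definition*}

The best previous approximation ratio is $3+\ln2+\epsilon\approx3.694$, due to Anand et al.~\cite{ACC26}. They also report numerical evidence that their method cannot go below $3.51$.

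\subsection{Our Contribution}

\paragraph{Our results.} The main result is the following.

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$ there is a polynomial-time algorithm that, given $k$ and points $A_1,\ldots,A_n\in\R^d$, returns at most $k$ centers of cost at most $(2.76+\epsilon)\OPT_k$.
\end{theorem}

Behind it is a statement about Euclidean space in which no dataset appears. Let $F\subset\R^d$ be finite, and let $y\in[0,1]^F$ have total mass at least $1$. The \emph{fractional cost} of a point $u$ is the cost of serving it from the nearest unit of mass:
\[
\cost_y(u)=\min\Big\{\sum_{v\in F}x_v\|u-v\|^2\ :\ 0\le x\le y,\ \sum_v x_v=1\Big\}.
\]

\begin{theorem}\label{thm:oblivious}
For every such $y$ there is a random nonempty set $O\subseteq F$ with $\mathbb{E}|O|\le\sum_vy_v$ such that, for every $u\in\R^d$,
\[
\mathbb{E}\min_{o\in O}\|u-o\|^2\le 2.76\,\cost_y(u).
\]
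\end{theorem}

Byrka et al.~\cite{BGH26} proved this with $11/3$ in place of $2.76$. They also turned it into an algorithm that uses at most $k$ centers, at the price of raising the ratio to $4+\epsilon$. Our conversion loses only an additive $\epsilon$.

\paragraph{Our techniques.} From~\cite{BGH26} we take the shape of a rounding step, which opens one fractional center and closes others, and the potential $\Phi$ defined below. Two ingredients are new. The first is the rule that decides what to close, together with its analysis (Lemmas~\ref{lem:main} and~\ref{lem:weights}). The second is a barrier argument that keeps the number of centers within an additive constant of $k$ (Lemma~\ref{lem:barrier}).

\subsection{Notations and Preliminaries}

We write $t_+=\max\{t,0\}$. For a nonnegative vector $y$, we write $|y|$ for the sum of its entries and $y(B)$ for their sum over a set $B$. Throughout,
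\[
\gamma=0.88,\qquad \rho_0=1+2\gamma=2.76,
\]
and $\epsilon\in(0,1)$ is a fixed rational number.

Centers are chosen from a finite set $F\subset\R^d$ of \emph{candidates}. The index $i$ ranges over data points, and $p,q,v$ range over candidates. We put $\ell_i(v)=\|A_i-v\|^2$. The standard linear relaxation is
\[
\LP_k=\min\Big\{\sum_{i,v}x_{iv}\ell_i(v)\ :\ 0\le x_{iv}\le y_v,\ \ \sum_vx_{iv}=1\ \text{for all }i,\ \ |y|\le k\Big\}.
\]
We assume there are more than $k$ distinct data points, as otherwise the problem is trivial. This gives $\LP_k>0$.

\paragraph{States.} We work with solutions that are partly integral and partly fractional. A \emph{state} is a triple $(O,x,y)$. Here $O$ is a list of \emph{open} candidates, in which repetitions are allowed and counted, and $x,y$ satisfy
\[
0\le x_{iv}\le y_v,\qquad s_i:=\sum_vx_{iv}\le1.
\]
The remaining $1-s_i$ of point $i$ is served by $O$, at price $b_i=\min_{o\in O}\ell_i(o)$. If $O$ is empty we set $b_i=\max_{v\in F}\ell_i(v)$. We write $O+p$ for the list with $p$ appended; this operation always changes $b_i$ to $\min\{b_i,\ell_i(p)\}$. Given a parameter $\rho\ge\rho_0$, define
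\[
N=|O|+|y|,\qquad D_i=\sum_vx_{iv}\ell_i(v),\qquad \Phi_i=\rho D_i+(1-s_i)b_i,
\]
and let $D=\sum_iD_i$ and $\Phi=\sum_i\Phi_i$. Thus $N$ counts centers, and $\Phi$ is the cost of the state when fractional service is charged $\rho$ times over. For fixed $O$, the function $\Phi$ is affine in $x$.

\paragraph{Basic Facts.} The first two facts are standard, and we prove them in Appendix~\ref{sec:appendix}. From now on $F$ is the candidate set in the first one.

\begin{fact}[after~\cite{IKI94}]\label{fct:candidates}
Let $F$ consist of the means of all multisets of $\lceil1/\epsilon\rceil$ data points. For every $k$, some set of at most $k$ candidates has cost at most $(1+\epsilon)\OPT_k$. In particular, $\LP_k\le(1+\epsilon)\OPT_k$.
\end{fact}

\begin{fact}\label{fct:sums}
In every state and for every $i$,
\[
\text{\rm(a)}\ \ \sum_{v,q}x_{iv}x_{iq}\|q-v\|^2\le2D_i,\qquad
\text{\rm(b)}\ \ \sum_py_p\big(\min\{b_i,\ell_i(p)\}-b_i\big)\le D_i-s_ib_i.
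\]
\end{fact}

The third fact is the only result that we use without proof.

\begin{fact}[Awasthi, Blum and Sheffet~\cite{ABS10}]\label{fct:stable}
For all fixed $\alpha,\epsilon>0$ there is a polynomial-time algorithm that, on every Euclidean instance with $\OPT_{k-1}>(1+\alpha)\OPT_k$, returns at most $k$ centers of cost at most $(1+\epsilon)\OPT_k$.
\end{fact}

\subsection{Formal Description of the Algorithm and Our Theorems}

The algorithm appears in Figure~\ref{fig:alg}. It uses the constants
\[
\rho=\rho_0+\epsilon,\qquad \eta=\epsilon^2/5,\qquad K=8/\eta^2,\qquad k_0=2+\lceil2K/\epsilon\rceil.
\]
When Parts I and II are run with a given value of $k$, they also use
\[
L=k+k_0-1,\qquad U=(1+\epsilon)\,\rho\,\LP_k,\qquad \Psi=N+\frac{KU}{U-\Phi},
\]
where $\Psi=\infty$ for states with $\Phi\ge U$. A bound on $\Psi$ therefore bounds both the number of centers and the cost.

\begin{figure}[ht]
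\centering
\begin{tabular}{|l p{5.1in}|}
\hline
\textbf{Part I}: & Start with $O$ empty and $(x,y)$ optimal for $\LP_k$. While $|y|>1$ and $D>\epsilon U$:
\begin{itemize}
\item For every $p\in F$ and every $M\in\{0,\frac1L,\frac2L,\ldots,L\}$, solve the linear program that minimizes $\Phi$ over states with open list $O+p$ and $|y|\le M$.
\item Move to the solution that has the smallest value of $\Psi$.
\end{itemize}\\
\textbf{Part II}: & If $|y|\le1$, add to $O$ the candidate $p$ that minimizes $\cost(O+p)$. Otherwise, add to $O$ the set $O'$ given by Lemma~\ref{lem:cleanup}.\\
&\\
\textbf{Part III}: & If $k\le k_0$, try all sets of at most $k$ candidates. Otherwise:
\begin{itemize}
\item Run Parts I and II with $k-k_0$ in place of $k$.
\item For every $k'$ with $k-k_0<k'\le k$, run the algorithm of Fact~\ref{fct:stable} for $k'$ centers, with $\alpha=\epsilon/k_0$.
\end{itemize}
Return the cheapest set of at most $k$ centers found.\\
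\hline
\end{tabular}
\caption{The algorithm. Part III is the outer routine and calls the other two.}\label{fig:alg}
\end{figure}

\begin{itemize}
\item \textbf{Part I} reaches a state with $N<L$ and $\Phi<U$ whose fractional part has small mass or small cost (Theorem~\ref{thm:part1}).
\item \textbf{Part II} turns this state into at most $k+k_0$ centers of cost at most $(2.76+O(\epsilon))\LP_k$ (Theorem~\ref{thm:part2}). These two parts are deterministic and work for any finite $F\subset\R^d$.
\item \textbf{Part III} removes the need for the $k_0$ extra centers and gives Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Organization and Proofs Overview}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:part1} analyzes Part I and derives Theorem~\ref{thm:oblivious}. Section~\ref{sec:part2} analyzes Parts II and III. Section~\ref{sec:open} poses an open problem.

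\paragraph{Proof outline for Section~\ref{sec:part1}.} To show that a good greedy step exists, we analyze a random one. A candidate $p$ is opened with probability proportional to $y_p$. Each fractional center $v$ names one unit of mass as its possible replacements, and is closed to the extent that it has named $p$. On average this leaves $N$ unchanged.

Put $v$ at the origin. A point $u$ that moves from $v$ to $p$ pays $\|u\|^2+\|p\|^2-2\ip up$. In~\cite{BGH26}, $v$ names the nearest unit of mass. All of that mass may lie on the side opposite to $u$, where the cross term is as large as possible. We instead penalize the \emph{mean} of the replacements as well as their distance. The optimality conditions place the replacements on a sphere with no unused mass inside it. Their mean can then be large only if the unused mass on the other side is far from $v$, and a point that relies on such mass has a large fractional cost to draw on. The whole analysis reduces to one inequality about three vectors.

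The random step controls $N$ and $\Phi$ only on average. The barrier in $\Psi$ combines them, and its second-order error is absorbed by the slack $\rho-\rho_0$. When a step is too large for that, we open $p$ but carry out only a fraction of the other changes. This wastes less than one center, which the slack pays for.

\paragraph{Proof outline for Section~\ref{sec:part2}.} Once $D$ is negligible we can afford to multiply it by $100$, provided that we lose nothing on the rest of the cost. A short iterative rounding does this. To remove the extra centers we use a dichotomy: either the last $k_0$ centers hardly change the optimum, or the instance is separated enough for Fact~\ref{fct:stable} to apply.

\section{Related Work}\label{sec:related}

Euclidean $k$-means has approximation schemes when $k$ is fixed~\cite{KSS04} and when $d$ is fixed~\cite{CKM16,FRS16}. In general it is APX-hard~\cite{ACKS15}, and under the Johnson Coverage Hypothesis it is hard to approximate within $1.36$~\cite{CKL22}. Local search gives ratio $9+\epsilon$~\cite{KMN04}. Primal-dual algorithms lowered this to about $6.36$~\cite{ANSW17}, $6.13$~\cite{GOR22} and $5.92$~\cite{CEMN22}. Greedy algorithms analyzed by dual fitting then gave $5.83$~\cite{CCG25}, $4+\epsilon$~\cite{CCG26} and $3+\ln2+\epsilon$~\cite{ACC26}. The work closest to ours is the iterative randomized rounding of Byrka et al.~\cite{BGH26}, discussed above.

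The idea of canceling cross terms was suggested by the Markov type inequality for Hilbert space~\cite{Bal92}. It says that the expected squared displacement of a stationary reversible walk grows at most linearly with the number of steps. We do not use the inequality itself. The rounding in Part II adapts that of Krishnaswamy, Li and Sandeep~\cite{KLS18}, in the form used for stochastic clustering by Harris et al.~\cite{HLP19}. Li and Svensson~\cite{LS13} first showed, for $k$-median, that a constant number of extra centers is harmless. The route through stable instances that we take in Part III follows~\cite{CGL25,CCG25,ACC26}.

\section{Part I of the Algorithm}\label{sec:part1}

\begin{theorem}\label{thm:part1}
Part I runs in polynomial time and ends in a state with $N<L$ and $\Phi<U$.
\end{theorem}

The theorem follows from two lemmas. The first provides moves that are good on average, and the second extracts one good step from them.

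\begin{lemma}\label{lem:moves}
Let $\rho\ge\rho_0$ and let $(O,x,y)$ be a state with $|y|\ge1$. For every $p$ with $y_p>0$ there is a state $(O+p,x^p,y^p)$ such that the following hold, where $\Delta_p$ denotes the change caused by moving to it.
\begin{enumerate}
\item[(a)] $\sum_py_p\,\Delta_pN=0$.
\item[(b)] $\sum_py_p\,\Delta_p\Phi_i\le-(\rho-\rho_0)D_i$ for every $i$.
\item[(c)] $\sum_py_p\,(\Delta_p\Phi)_+\le2\Phi$.
\item[(d)] The vector $y^p$ depends only on $F$, $y$ and $p$. It satisfies $y^p\le y$, and $y^p_p=0$ if $y_p\le1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:barrier}
Let $(O,x,y)$ be a state with $|y|\ge1$, $D\ge\epsilon U$ and $\Phi<U$. Then for some $p\in F$ there is a state with open list $O+p$ whose value of $\Psi$ is no larger.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:part1}}]
We claim that $\Psi\le L-1+j/L$ after $j$ rounds. Since $j=|O|<\Psi$, this bound implies $j<L$ and $\Psi<L$, and hence $N<L$ and $\Phi<U$.

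Initially $\Phi=\rho\,\LP_k$, so $\Psi\le k+K(1+\epsilon)/\epsilon\le L-1$. Suppose the bound holds and another round is run. Lemma~\ref{lem:barrier} gives a state $(O+p,x',y')$ whose value of $\Psi$ is no larger, so $|y'|<L$. Round $|y'|$ up to a multiple $M$ of $1/L$. Compared with this state, the solution of the linear program for $(p,M)$ has no larger $\Phi$, and its $N$ is larger by at most $1/L$. This proves the claim.

The data of each linear program is determined by the input, the open list and $M$, so bit lengths do not grow from round to round.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:barrier}}]
Since $|t|=2t_+-t$, parts (b) and (c) of Lemma~\ref{lem:moves} give
\[
\sum_py_p\big(\Delta_p\Phi+\eta|\Delta_p\Phi|\big)\le-(1-\eta)\epsilon D+4\eta\Phi\le\big(4\eta-(1-\eta)\epsilon^2\big)U\le0.
\]
Let $g=U-\Phi\in(0,U]$ and $\mu=KU/g^2$. By part (a), some $p$ satisfies
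\begin{equation}\label{eq:goodp}
\Delta_pN+\mu\big(\Delta_p\Phi+\eta|\Delta_p\Phi|\big)\le0.
\end{equation}
Let $\theta\in(0,1]$ be the largest number with $\theta|\Delta_p\Phi|\le\eta g/4$, and take the state
\[
\big(O+p,\ (1-\theta)x+\theta x^p,\ (1-\theta)y+\theta y^p\big).
\]
Its number of centers is $N+\theta\Delta_pN+(1-\theta)$. Its potential is at most $\Phi+\theta\Delta_p\Phi$, because the potential is affine in $x$ and does not increase when $p$ is opened with $x$ fixed. For $|t|\le\eta g/4$ we have
\[
\frac{KU}{g-t}-\frac{KU}{g}=\mu\Big(t+\frac{t^2}{g-t}\Big)\le\mu\Big(t+\frac\eta2|t|\Big).
\]
Taking $t=\theta\Delta_p\Phi$ and using~\eqref{eq:goodp}, the change in $\Psi$ is at most
\[
(1-\theta)+\theta\Delta_pN+\mu\theta\Big(\Delta_p\Phi+\frac\eta2|\Delta_p\Phi|\Big)\le(1-\theta)-\frac{\mu\eta}2\,\theta|\Delta_p\Phi|.
\]
If $\theta=1$, this is at most $0$. If $\theta<1$, the subtracted term equals $\mu\eta^2g/8=U/g\ge1$, and again the change is at most $0$.
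\end{proof}

\subsection{Balanced Distributions}

It remains to prove Lemma~\ref{lem:moves}. We first study a single fractional center, placed at the origin, and a finite nonempty set $P\subset\R^d$ of possible replacements for it.

\begin{definition*}
A probability vector $\pi$ on $P$ is \emph{balanced} if, among all probability vectors on $P$, it minimizes
\[
\sum_p\pi_p\|p\|^2+\frac7{13}\Big\|\sum_p\pi_p\,p\Big\|^2 .
\]
\end{definition*}

In the next lemma, one should think of $u$ as a data point and of $q$ as another fractional center that serves it. The number $\alpha_p$ is the fraction of the replacement $p$ that does not already serve $u$.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $\pi$ be balanced on $P$. Fix $u\in\R^d$ and define
\[
G(q)=\max\big\{\|u-q\|^2,\ \rho_0\|u\|^2\big\}+\gamma\|q\|^2 .
\]
Then for every $q\in P$ and every $\alpha\in[0,1]^P$,
\begin{equation}\label{eq:main}
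\sum_p\pi_p\alpha_p\big(\|u-p\|^2-G(q)\big)\ \le\ \gamma\sum_p\pi_p(1-\alpha_p)\|p\|^2 .
\end{equation}
\end{lemma}

We isolate the computation in a proposition about three vectors. Let $\lambda=0.35$.

\begin{proposition}\label{pro:three}
Let $\|\xi\|=1$ and $\|\xi_1\|,\|\xi_2\|\le1$. Let $a\in(0,1]$, $h=1-a$ and $\tau=\min\{a,\frac12\}$. Put
\[
z=a\xi_1+h\xi_2,\qquad m(\zeta)=1-2\lambda\ip\zeta z+\lambda^2\|z\|^2,\qquad W=a\xi_1-(a-\tau)\xi-\tau\lambda z .
\]
Then
\[
H:=a\,m(\xi_1)-(a-\tau)\,m(\xi)+\frac{\|W\|^2}{2\gamma\tau}-\gamma\big(a\,m(\xi)+h\,m(\xi_2)\big)\ \le\ 0 .
\]
\end{proposition}

\begin{proof}
Write $t=\|z\|$. We use the identities
\begin{equation}\label{eq:m}
m(\zeta)=\|\zeta-\lambda z\|^2+1-\|\zeta\|^2,\qquad a\,m(\xi_1)+h\,m(\xi_2)=m(z)=1-0.5775\,t^2 .
\end{equation}

\emph{Case 1: $a\le\frac12$.} Here $\tau=a$ and $W=a(\xi_1-\lambda z)$. Let $\sigma=1-\|\xi_1\|^2\ge0$. By~\eqref{eq:m},
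\[
H=\Big(1+\frac1{2\gamma}+\gamma\Big)a\,m(\xi_1)-\frac{a\sigma}{2\gamma}-\gamma\big(a\,m(\xi)+m(z)\big).
\]
The first coefficient is less than $2.45$. Also $m(\xi_1)\ge0$ and $m(\xi)\ge(1-\lambda t)^2$. Expanding $\|z-a\xi_1\|^2\le h^2$ gives $-2a\ip{\xi_1}z\le1-2a-t^2+a^2\sigma$, so
\[
a\,m(\xi_1)\le a(1+\lambda^2t^2)+\lambda(1-2a-t^2)+\lambda a^2\sigma .
\]
Since $2.45\lambda a<0.43<1/(2\gamma)$, the terms in $\sigma$ may be dropped. We obtain
\[
H\le2.45\big[a(1+\lambda^2t^2)+\lambda(1-2a-t^2)\big]-0.88\big[a(1-\lambda t)^2+1-0.5775\,t^2\big].
\]
For fixed $t$ the right side is affine in $a$, so it suffices to check the two endpoints. At $a=0$ it equals $-0.0225-0.3493\,t^2<0$. At $a=\frac12$ it equals
\[
-0.095+0.308\,t-0.2531375\,t^2\ \le\ -0.095+0.308\,t-\tfrac14t^2\ \le\ -0.095+0.308^2\ <\ 0 .
\]

\emph{Case 2: $a\ge\frac12$.} Here $\tau=\frac12$ and $h\in[0,\frac12]$. Let $\delta=\xi-\xi_2$. Then $m(\xi_2)=m(\xi)+2\lambda\ip\delta z$ and $W=(1-\frac\lambda2)z-\frac12\xi+h\delta$. By~\eqref{eq:m},
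\begin{align*}
H&=m(z)-\big(\tfrac12+\gamma\big)m(\xi)-2\lambda(1+\gamma)\,h\ip\delta z+\frac{\|W\|^2}\gamma\\
&=-c_0+c_1\ip\xi z+c_2\|z\|^2+c_3\,h\ip\delta z+\frac{h^2\|\delta\|^2-h\ip\xi\delta}{0.88},
\end{align*}
where
\begin{align*}
c_0&=0.38-\tfrac1{3.52}>0.0959, & c_1&=0.966-0.9375=0.0285,\\
c_2&=-0.5775-0.16905+0.7734375=0.0268875, & c_3&=1.875-1.316=0.559 .
\end{align*}
Note that $-c_0+c_1+c_2<-0.04$.

Fix $\xi,\xi_1,\xi_2$ and substitute $z=\xi_1+h(\xi_2-\xi_1)$. Then $H$ becomes a polynomial $H(h)$ of degree at most two, and so
\[
H(h)=(1-2h)^2\,H(0)+4h(1-2h)\big[H(0)+\tfrac14H'(0)\big]+4h^2\,H(\tfrac12).
\]
The three weights are nonnegative on $[0,\frac12]$. Case 1 shows that $H(\frac12)\le0$, and clearly $H(0)\le-c_0+c_1+c_2<0$. For the middle term, $\|\xi-\delta\|\le1$ gives $\ip\xi\delta\ge\frac12\|\delta\|^2$. Therefore
\begin{align*}
H(0)+\tfrac14H'(0)&=-c_0+c_1\Big\langle\xi,\frac{3\xi_1+\xi_2}4\Big\rangle+c_2\Big\langle\xi_1,\frac{\xi_1+\xi_2}2\Big\rangle+\frac14\Big(c_3\ip\delta{\xi_1}-\frac{\ip\xi\delta}{0.88}\Big)\\
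&\le-0.04+\frac14\Big(0.559\|\delta\|-\frac{\|\delta\|^2}{1.76}\Big)\ \le\ -0.04+\frac{1.76\cdot0.559^2}{16}\ <\ 0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Let $\bar p=\sum_p\pi_p\,p$ and $o=-\frac7{13}\bar p$. The partial derivative of the objective with respect to $\pi_p$ is $\|p-o\|^2-\|o\|^2$. At a minimizer these derivatives are equal on the support of $\pi$ and no smaller elsewhere. So there is an $r\ge0$ such that $\|p-o\|=r$ on the support of $\pi$, and $\|q-o\|\ge r$.

If $r=0$, then $\pi$ is concentrated at $o=\bar p$, which forces $o=0$. In this case~\eqref{eq:main} holds because $G(q)\ge\|u\|^2$. Otherwise we rescale so that $r=1$. Let $z=\bar p-o=\frac{20}{13}\bar p$. Then $o=-\lambda z$, and $\|z\|\le1$ because $z$ is the mean of the unit vectors $p-o$. In particular, the origin lies strictly inside the unit sphere around $o$.

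The function $G$ is convex and is minimized at the origin. Replacing $q$ by the point where the segment from $0$ to $q$ meets the sphere therefore does not increase $G(q)$. So it suffices to prove~\eqref{eq:main} for $q=\xi-\lambda z$, where $\xi$ is an arbitrary unit vector.

Let $a=\sum_p\pi_p\alpha_p$ and $h=1-a$. If $a=0$ there is nothing to prove. Otherwise define $\xi_1$ and $\xi_2$ by
\[
a\xi_1=\sum_p\pi_p\alpha_p(p-o),\qquad h\xi_2=\sum_p\pi_p(1-\alpha_p)(p-o),
\]
with $\xi_2=0$ if $h=0$. Both have norm at most $1$, and $z=a\xi_1+h\xi_2$. In the notation of Proposition~\ref{pro:three}, every point $p$ of the sphere satisfies $\|p\|^2=m(p-o)$. Since $m$ is affine,
\[
\sum_p\pi_p\alpha_p\|p\|^2=a\,m(\xi_1),\qquad \sum_p\pi_p(1-\alpha_p)\|p\|^2=h\,m(\xi_2),\qquad \|q\|^2=m(\xi).
\]
A maximum is at least any weighted average, so
\[
a\,G(q)\ge(a-\tau)\|u-q\|^2+\tau\rho_0\|u\|^2+\gamma a\,m(\xi).
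\]
Expand the squares and recall that $\rho_0-1=2\gamma$. The left side of~\eqref{eq:main} minus its right side is then at most
\[
a\,m(\xi_1)-(a-\tau)m(\xi)-2\ip uW-2\gamma\tau\|u\|^2-\gamma\big(a\,m(\xi)+h\,m(\xi_2)\big).
\]
The maximum of this expression over $u$ is $H$, and $H\le0$ by Proposition~\ref{pro:three}.
\end{proof}

\subsection{From Balanced Distributions to Moves}

A balanced distribution may put more weight on a candidate than $y$ allows. We handle this by using up the mass of $y$ one balanced layer at a time.

\begin{lemma}\label{lem:weights}
Let $y\in\R_{\ge0}^F$ with $|y|\ge1$, and let $v\in F$. There is a probability vector $w^v\le y$ with the following property. Let $u\in\R^d$ and write $\ell(p)=\|u-p\|^2$. Let $b\ge0$ and $\rho\ge\rho_0$, and let $0\le x\le y$ with $s=|x|\le1$. Then
\begin{equation}\label{eq:weights}
\sum_pw^v_p\min\{b,\ell(p)\}\le(1-s)b+\sum_qx_q\big(\ell(q)+\gamma\|q-v\|^2\big)+\sum_q(x_q-w^v_q)_+\big(\rho\,\ell(v)-\ell(q)\big)_+ .
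\end{equation}
\end{lemma}

\begin{proof}
Translate so that $v=0$, and start with $w=0$. As long as $|w|<1$, take a balanced distribution on $P=\{p:w_p<y_p\}$, and add to $w$ the largest multiple of it that keeps $w\le y$ and $|w|\le1$. Each stage either ends the process or removes a point from $P$. Let $w=w^v$ be the final vector.

The vector $w$ is a convex combination of the distributions used, and a candidate $q$ with $w_q<y_q$ belongs to $P$ at every stage. Inequality~\eqref{eq:main} is linear in $\pi$. So for every such $q$ it holds with $w$ in place of $\pi$.

Now split $w$ and $x$ into their common part and the two remainders:
\[
\iota=\min\{w,x\},\qquad e=w-\iota,\qquad \nu=x-\iota .
\]
Then $|e|-|\nu|=1-s$. Let $f=|\nu|/|e|\in[0,1]$, with $f=0$ if $\nu=0$. We claim that
\begin{equation}\label{eq:exchange}
f\sum_pe_p\,\ell(p)\le\sum_q\nu_q\,G(q)+\gamma\sum_p\iota_p\|p\|^2 .
\end{equation}
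This is clear if $\nu=0$. Otherwise, each $q$ with $\nu_q>0$ has $w_q<x_q\le y_q$. Applying~\eqref{eq:main} to $w$, with $\alpha_pw_p=e_p$, gives $\sum_pe_p\,\ell(p)\le|e|\,G(q)+\gamma\sum_p\iota_p\|p\|^2$. Multiply by $\nu_q/|e|$, sum over $q$ and use $f\le1$ to get~\eqref{eq:exchange}.

Finally, $(1-f)|e|=1-s$, so
\[
\sum_pw_p\min\{b,\ell(p)\}\le\sum_p\iota_p\,\ell(p)+f\sum_pe_p\,\ell(p)+(1-s)b .
\]
Substitute~\eqref{eq:exchange} and the bound $G(q)\le\ell(q)+\gamma\|q\|^2+(\rho\,\ell(v)-\ell(q))_+$. Since $\iota+\nu=x$ and $\nu_q=(x_q-w_q)_+$, the result is~\eqref{eq:weights}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moves}}]
Take the vectors $w^v$ from Lemma~\ref{lem:weights}. For $p$ with $y_p>0$, let $\kappa_v(p)=w^v_p/y_p\in[0,1]$ and $\hat\ell_i(p)=\min\{b_i,\ell_i(p)\}$. The move opens $p$ and closes a $\kappa_v(p)$ fraction of each $v$. In addition, a point leaves $v$ altogether if the open centers are now cheaper for it:
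\[
y^p_v=(1-\kappa_v(p))\,y_v,\qquad
x^p_{iv}=\begin{cases}0&\text{if }\hat\ell_i(p)<\rho\,\ell_i(v),\\ (1-\kappa_v(p))\,x_{iv}&\text{otherwise.}\end{cases}
\]
This is a state. Part (a) holds because $\sum_py_p\,\Delta_pN=|y|-\sum_vy_v|w^v|=0$. For part (d), the first balanced distribution in the construction of $w^p$ is the point mass at $p$. Hence $w^p_p=\min\{1,y_p\}$, and $\kappa_p(p)=1$ when $y_p\le1$.

For the other two parts, fix a point $i$. We drop the subscript $i$ from $x,s,b,\ell$ and $\hat\ell$. By the definition of the move,
\begin{equation}\label{eq:change}
\Delta_p\Phi_i=(1-s)\big(\hat\ell(p)-b\big)+\sum_vx_v\Big[\kappa_v(p)\big(\hat\ell(p)-\rho\,\ell(v)\big)-(1-\kappa_v(p))\big(\rho\,\ell(v)-\hat\ell(p)\big)_+\Big].
\end{equation}
Multiply by $y_p$ and sum over $p$. By Fact~\ref{fct:sums}(b), the first term contributes at most $(1-s)(D_i-sb)$. The bracket becomes
\[
\sum_pw^v_p\,\hat\ell(p)-\rho\,\ell(v)-\sum_p(y_p-w^v_p)\big(\rho\,\ell(v)-\hat\ell(p)\big)_+ .
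\]
We have $y_p-w^v_p\ge(x_p-w^v_p)_+$ and $\hat\ell(p)\le\ell(p)$. So the last sum here is at least the last sum in~\eqref{eq:weights}, and the displayed expression is at most
\[
(1-s)b+D_i+\gamma\sum_qx_q\|q-v\|^2-\rho\,\ell(v).
\]
Summing over $v$ with weights $x_v$ and using Fact~\ref{fct:sums}(a), we get
\[
\sum_py_p\,\Delta_p\Phi_i\le(1-s)(D_i-sb)+s(1-s)b+sD_i+2\gamma D_i-\rho D_i=(\rho_0-\rho)D_i ,
\]
which is part (b).

For part (c), equation~\eqref{eq:change} gives $(\Delta_p\Phi_i)_+\le\sum_vx_v\kappa_v(p)\hat\ell(p)$. The last sum in~\eqref{eq:weights} is at most $\rho\,\ell(v)$. Therefore
\[
\sum_py_p(\Delta_p\Phi_i)_+\le\sum_vx_v\sum_pw^v_p\,\hat\ell(p)\le(1-s)b+(1+2\gamma+\rho)D_i\le2\Phi_i .
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Application: Rounding for All Points at Once}

Lemma~\ref{lem:moves} treats each data point separately, and its changes to $y$ do not depend on the data. This is all that Theorem~\ref{thm:oblivious} needs.

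\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oblivious}}]
Take $\rho=\rho_0$ and start with $O$ empty. While $|y|\ge1$, pick $p$ with probability $y_p/|y|$, open it, and replace $y$ by $y^p$. There is at least one such step, and by Lemma~\ref{lem:moves}(d) there are at most $|F|$. Once $|y|<1$, open at most one more candidate, choosing $p$ with probability $y_p$. By part (a), the expected number of openings equals the initial mass.

Fix $u$. Regard it as the only data point, and start from a vector $x$ that attains $\cost_y(u)$. Initially $\Phi=\rho_0\,\cost_y(u)$, and by part (b) the expectation of $\Phi$ never increases. Condition on the state before the last opening. By Fact~\ref{fct:sums}(b), the expected final cost of $u$ is at most $b+D-sb\le\Phi$.
\end{proof}

\section{Part II of the Algorithm}\label{sec:part2}

\begin{theorem}\label{thm:part2}
Parts I and II run in polynomial time and return at most $k+k_0$ candidates, of cost at most $(1+100\epsilon)U=(2.76+O(\epsilon))\LP_k$.
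\end{theorem}

The proof uses the following lemma. The factor $100$ in it is unimportant; what matters is that the first term has coefficient $1$.

\begin{lemma}\label{lem:cleanup}
Given a state with $|y|>1$, one can find in polynomial time a set $O'\subseteq F$ with $|O'|\le|y|+1$ and
\[
\cost(O\cup O')\le\sum_i(1-s_i)b_i+100D .
\]
\end{lemma}

\begin{proof}
Let $r_i(v)$ be the distance $\|A_i-v\|$ rounded up to an integer power of $2$, with zero left unchanged. For each value $r$ taken by $r_i$, the \emph{ball} with center $A_i$ and radius $r$ is $\{v:r_i(v)\le r\}$. There are at most $n|F|$ balls. For $t\ge0$, the set $B_i(t)=\{v:25\,r_i(v)^2\le t\}$ is either empty or a ball with center $A_i$ whose radius satisfies $25r^2\le t$.

We will modify $y$ while preserving $|y|$. A ball is \emph{marked} from the first moment at which its mass is at least $1$. Define
\[
\Gamma=\sum_i\int_0^{b_i}g_i(t)\,dt,\qquad g_i(t)=\begin{cases}0&\text{if $B_i(t)$ is marked,}\\1-y(B_i(t))&\text{otherwise.}\end{cases}
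\]
Initially $g_i(t)\le1-s_i+\sum_{v\notin B_i(t)}x_{iv}$. Since $25\,r_i(v)^2\le100\,\ell_i(v)$, the initial value of $\Gamma$ is at most $\sum_i(1-s_i)b_i+100D$.

We maintain a family $\mathcal K$ of disjoint balls, initially empty, and process balls one at a time as they become marked. If the new ball meets a member of $\mathcal K$ of no larger radius, we leave $\mathcal K$ unchanged. Otherwise we add the new ball to $\mathcal K$ and remove the members that it meets. The members of $\mathcal K$, together with the set of all remaining candidates, partition $F$ into \emph{cells}.

While some cell contains two candidates of positive mass, we shift mass between them until one of them has mass zero or a new ball is marked. During a shift $\Gamma$ is affine in $y$, so we can choose the direction in which it does not increase. Each shift shrinks the support of $y$ or marks a ball, so there are polynomially many shifts. Let $O'$ be the final support. Every member of $\mathcal K$ keeps mass at least $1$, and so $|O'|\le|\mathcal K|+1\le|y|+1$.

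We claim that if a ball of radius $r$ was ever in $\mathcal K$, then its center is within $3r$ of $O'$. If it was never removed, it contains a point of $O'$. If it was removed by a ball of radius $r'$, then $r'\le r/2$, and the two centers are within $r+r'$ of each other. By induction on the radius, the distance to $O'$ is at most $r+4r'\le3r$. This proves the claim. A marked ball that never entered $\mathcal K$ meets a past or present member of radius $r'\le r$, so its center is within $r+4r'\le5r$ of $O'$.

Now let $t<\min_{o\in O\cup O'}\ell_i(o)$. By the last paragraph $B_i(t)$ is not marked, and it contains no point of $O'$. So $g_i(t)=1$ at the end. Since $g_i\ge0$ everywhere, $\cost(O\cup O')\le\Gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:part2}}]
By Theorem~\ref{thm:part1}, Part I ends with $N<L$ and $\Phi<U$. In either branch of Part II, the final number of centers is at most $N+1\le k+k_0$.

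Suppose $|y|\le1$. Open $p$ with probability $y_p$, and an arbitrary candidate with the remaining probability. By Fact~\ref{fct:sums}(b), the expected cost is at most $\sum_i(b_i+D_i-s_ib_i)\le\Phi<U$. The best single candidate does at least as well.

Otherwise Part I stopped because $D\le\epsilon U$. Lemma~\ref{lem:cleanup} then gives cost at most $\Phi+100\epsilon U\le(1+100\epsilon)U$.
\end{proof}

\subsection{Removing the Extra Centers -- Part III of the Algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The number $k_0$ depends only on $\epsilon$. If $k\le k_0$, exhaustive search takes polynomial time and gives ratio $1+\epsilon$ by Fact~\ref{fct:candidates}. So assume $k>k_0$, and note that $(1+\alpha)^{k_0}\le e^\epsilon$. Each call to the algorithm of Fact~\ref{fct:stable} is stopped at its polynomial time bound, whether or not its hypothesis holds.

Suppose first that $\OPT_{k'-1}>(1+\alpha)\OPT_{k'}$ for some $k'$ with $k-k_0<k'\le k$, and take the largest such $k'$. Then $\OPT_{k'}\le e^\epsilon\OPT_k$. The call for this $k'$ returns a solution of cost at most $(1+\epsilon)e^\epsilon\OPT_k$.

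If there is no such $k'$, then $\OPT_{k-k_0}\le e^\epsilon\OPT_k$. By Theorem~\ref{thm:part2} and Fact~\ref{fct:candidates}, Parts I and II return at most $k$ centers, of cost at most
\[
(1+100\epsilon)(1+\epsilon)^2(\rho_0+\epsilon)\,e^\epsilon\,\OPT_k=(2.76+O(\epsilon))\OPT_k .
\]
Rescaling $\epsilon$ proves the theorem.
\end{proof}

\section{An Open Problem}\label{sec:open}

Is there a polynomial-time $(2+\epsilon)$-approximation for Euclidean $k$-means? The constants in Proposition~\ref{pro:three} were chosen to keep the calculation short, but tuning them cannot reach $2$. Indeed, suppose~\eqref{eq:main} holds for some $\rho_0\in(1,3]$ with $\gamma=(\rho_0-1)/2$, and for some distribution $\pi$ on $P=\{-1,1\}\subset\R$. By symmetry assume $\pi_{-1}\ge\frac12$. Take $q=1$, $u=1/(\rho_0-1)$, $\alpha_1=0$ and $\pi_{-1}\alpha_{-1}=\frac12$. Then~\eqref{eq:main} reads $\rho_0\le(\rho_0-1)^2$, which forces $\rho_0\ge(3+\sqrt5)/2\approx2.618$.

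The analysis leaves two resources unused. It charges the same factor $\rho$ for all fractional service, even to a point with only one fractional center left. It also opens centers only in the support of $y$, although a center could be placed between those that it replaces. It would be interesting to know how far either one can lower the ratio.

\appendix
\section{Some Basic Lemmas}\label{sec:appendix}

\begin{proof}[\textbf{Proof of Fact~\ref{fct:candidates}}]
Let $T$ be an optimal cluster, with mean $\mu_T$ and cost $S=\sum_{i\in T}\|A_i-\mu_T\|^2$. Let $\hat\mu\in F$ be the mean of $j=\lceil1/\epsilon\rceil$ independent uniform samples from $T$. Then
\[
\mathbb{E}\sum_{i\in T}\|A_i-\hat\mu\|^2=S+|T|\,\mathbb{E}\|\hat\mu-\mu_T\|^2=(1+1/j)\,S .
\]
So some candidate serves $T$ at cost at most $(1+\epsilon)S$. Choose one such candidate for each cluster.
\end{proof}

\begin{proof}[\textbf{Proof of Fact~\ref{fct:sums}}]
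For (a), expanding around $A_i$ gives
\[
\sum_{v,q}x_{iv}x_{iq}\|q-v\|^2=2s_iD_i-2\Big\|\sum_vx_{iv}(v-A_i)\Big\|^2\le2D_i .
\]
For (b), every term $\min\{b_i,\ell_i(p)\}-b_i$ is nonpositive, and $y_p\ge x_{ip}$. The sum is therefore at most $\sum_px_{ip}(\ell_i(p)-b_i)=D_i-s_ib_i$.
\end{proof}

\end{document}
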